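# Smallest binary reformulations of quadratic optimization over roots of unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hermitian form in $n$ variables ranging over the $m$-th roots of unity can be maximized by solving a quadratic program in binary variables. Known reformulations use $mn/2$ binary variables for even $m$ and $(m-1)n$ for odd $m$. We ask how many are needed, and show that the answer is governed by Euler's totient. Let $d(m)=\varphi(m)$ if $m$ is a prime power, and $d(m)=\varphi(m)+1$ otherwise. We first construct, for every $m$, an exact reformulation with $d(m)n$ binary variables. We then prove that if $m$ is even or a prime power, every reformulation that is linear in the objective needs $(1-o(1))\,d(m)n$ variables. This holds even with arbitrary constraints, auxiliary variables, and encodings that mix the original variables. For the remaining $m$ we prove the lower bound $(1-o(1))\,\varphi(m)n$.

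## 1 Introduction

Let $m\ge2$ and let $B_m$ be the set of complex $m$-th roots of unity. Given a Hermitian $n\times n$ matrix $Q$, consider the problem
$$\max\ z^*Qz\quad\text{s.t.}\quad z\in B_m^n. \tag{1}$$
It includes MIMO detection with phase shift keying, the ground state problem of the vector Potts model, and Max-3-Cut. For $m=2$ it is quadratic unconstrained binary optimization (QUBO).

Integer programming solvers and Ising machines accept binary variables, so it is useful to rewrite (1) as a binary quadratic program. Indicator variables do this with $m$ bits for each $z_i$. Al-Sulami, Fawzi and Sun [1] used the fact that an even regular polygon is a zonotope to reduce this to $m/2$ bits, and reported substantial speedups. They asked for a construction that also covers odd $m$.

This paper studies the smallest possible size of such a reformulation. We do not assume that each $z_i$ has its own block of bits. To our knowledge the question has not been considered in this generality.

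### 1.1 Contributions

**Definition 1.** A *binary reformulation* of (1) of *size* $N$ consists of a set $X\subseteq\{0,1\}^N$ and a linear map $Q\mapsto p_Q$, from Hermitian matrices to real polynomials of degree at most two, such that
$$\max_{z\in B_m^n}z^*Qz=\max_{x\in X}p_Q(x)\qquad\text{for all }Q.$$
It is *unconstrained* if $X$ is the zero set in $\{0,1\}^N$ of a quadratic polynomial $P$ that is nonnegative on $\{0,1\}^N$. The least size of a binary reformulation is denoted by $N(n,m)$.

In the unconstrained case, (1) becomes the QUBO with objective $p_Q-\lambda P$ for large $\lambda$. Linearity in $Q$ prevents the reformulation from simply writing down the optimal value. Both reformulations in [1] fit this definition. Set
$$d(m)=\begin{cases}\varphi(m)&\text{if $m$ is a prime power,}\\ \varphi(m)+1&\text{otherwise.}\end{cases}$$

**A smaller reformulation.** Our first result applies to odd and even $m$ alike.

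**Theorem 1.** *For all $n$ and $m$, problem (1) has a binary reformulation of size $d(m)n$. It is unconstrained if $m$ is even or a prime power. Otherwise it uses a quadratic penalty and $mn$ linear inequalities.*

The table gives the number of bits per variable.

| $m$ | 8 | 9 | 12 | 15 | 18 | 24 | 30 | 60 | 210 |
|---|---|---|---|---|---|---|---|---|---|
| [1] for even $m$, [8] for odd $m$ | 4 | 8 | 6 | 14 | 9 | 12 | 15 | 30 | 105 |
| $d(m)$ | 4 | 6 | 5 | 9 | 7 | 9 | 9 | 17 | 49 |

For even $m$ we have $d(m)\le m/2$, with equality only when $m$ is a power of two or twice an odd prime. The ratio $d(m)/m$ can be arbitrarily small.

**A matching lower bound.** Our main result shows that the construction is asymptotically optimal.

**Theorem 2** (see Theorem 4 for an explicit bound). *Let $\kappa=n/\varphi(m)\to\infty$. If $m$ is even or a prime power, then*
$$N(n,m)=\bigl(1-O(\kappa^{-1/2}\log\kappa)\bigr)\,d(m)\,n,$$
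*with an absolute implied constant. For all other $m$, the lower bound holds with $\varphi(m)$ in place of $d(m)$. If $m\ne4$, these lower bounds hold even for reformulations that are only valid for real symmetric $Q$.*

In particular, the zonotope reformulation is asymptotically optimal exactly when $m$ is a power of two or twice an odd prime.

Some condition on $n$ is needed, because mixing the variables can help. Let $L=\lceil\sqrt m\,\rceil$ and $\omega=e^{2\pi\mathrm i/m}$. For each $i<j$, write $z_i^*z_j=\omega^{aL}\omega^b$ with $0\le a,b<L$, and use indicator variables for $a$ and $b$. Taking $X$ to be the set of consistent assignments gives $N(n,m)\le n(n-1)L$. For fixed $n$ and large $m$, this is far below $\varphi(m)n$.

We also prove an exact lower bound when $z$ is an affine function of the bits (Theorem 3), and extend the asymptotic bound to Max-$m$-Cut (Theorem 5).

### 1.2 Related work

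Chancellor's domain-wall encoding [8] uses $m-1$ bits per variable. Berwald, Chancellor and Dridi [5] showed by counting degrees of freedom that it is optimal for *arbitrary* pairwise interactions. They note that their argument does not settle the case of colouring interactions, which Theorem 5 treats. Parameter counts also give lower bounds for quadratizations of pseudo-Boolean functions [2].

The closest work is by Bordelon [6], who realizes the code of [1] as the ground states of a frustrated Ising ring. He proves that $m/2$ bits per variable are necessary for (1) when $m$ is a power of two or twice an odd prime. His model has a separate block of bits for each variable, one codeword per value, and no auxiliary variables. His proof already uses the degree $\varphi(m)$ of the cyclotomic field, together with a parity argument for one further bit. Theorem 2 removes these restrictions on the encoding, asymptotically, and Theorem 1 shows that $m/2$ is not optimal for any other even $m$.

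Our construction starts from the classical tensor product bases of $\mathbb Z[\omega]$; see [3, 7]. Bounding the number of variables through the dimension of a space of products is an idea from algebraic complexity [10]. Here we combine it with Galois conjugation and reduction modulo 2.

### 1.3 Paper organization

Section 2 collects the background. Section 3 proves Theorem 1, and Section 4 proves the lower bounds. Section 5 lists what remains open.

### 1.4 Notations

We write $\omega=e^{2\pi \mathrm i/m}$, $\zeta_p=e^{2\pi\mathrm i/p}$ and $\varphi=\varphi(m)$. A *unit* $t$ is an invertible element of $\mathbb Z_m$. The all-ones vector is $\mathbf 1$, and $z^\alpha=\prod_iz_i^{\alpha_i}$.

## 2 Preliminaries

### 2.1 Cyclotomic fields

The field $\mathbb Q(\omega)$ has degree $\varphi$ over $\mathbb Q$. Its automorphisms are $\sigma_t:\omega\mapsto\omega^t$, where $t$ is a unit. If $m$ is not a prime power, then $1-\omega$ is invertible in $\mathbb Z[\omega]$.

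Let $G$ be a finite set, and let $\sigma_t$ act entrywise on $\mathbb Q(\omega)^G$. We use two standard facts.

**(G1)** If a subspace $F\subseteq\mathbb C^G$ is spanned by rational vectors and $f\in F\cap\mathbb Q(\omega)^G$, then $\sigma_tf\in F$. Indeed, $F$ is defined by rational linear equations.

**(G2)** If $W\subseteq\mathbb C^G$ is spanned by a subset of $\mathbb Q(\omega)^G$ that every $\sigma_t$ permutes, then $W$ is spanned by rational vectors. Indeed, $g=\sum_j b_j'\operatorname{Tr}(b_jg)$ when $(b_j)$ and $(b_j')$ are dual bases for the trace form.

### 2.2 Polynomials on subsets of the cube

The first lemma is a weak form of a known result [11, 9, 4].

**Lemma 1.** *Let $Y\subseteq\{0,1\}^N$ with $|Y|\ge2^\nu$, and let $r\le\nu$. Over any field, the restrictions to $Y$ of the polynomials of degree at most $r$ form a space of dimension at least $\binom\nu r$.*

*Proof.* Consider the standard monomials of the vanishing ideal of $Y$, for any monomial order. They are square-free, they are closed under taking divisors, and they form a basis of the functions on $Y$.

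Suppose fewer than $\binom\nu r$ of them have degree at most $r$. There are at least $2^\nu$ in all, so for some $j>r$ more than $\binom\nu j$ have degree $j$. By the Kruskal–Katona theorem, or directly if $j>\nu$, these have at least $\binom\nu r$ divisors of degree $r$. This is a contradiction. ∎

**Lemma 2.** *Let $\delta,r,\mu$ be positive integers with $r\le\mu$, and let $\gamma\ge1$. Then*
$$\sum_{j\le\delta r}\binom Nj\ge\Bigl(\frac{\mu^r}{\gamma\,r!}\Bigr)^\delta\qquad\text{implies}\qquad N\ge\delta\mu\Bigl(1-\frac{\ln(e\gamma r)}r\Bigr).$$

*Proof.* With $\rho=r/\mu\le1$, the sum is at most $\rho^{-\delta r}(1+\rho)^N\le\rho^{-\delta r}e^{\rho N}$. Using $r!\le er(r/e)^r$ we obtain $e^{\rho N}\ge\bigl(e^r/(e\gamma r)\bigr)^\delta$. Now take logarithms. ∎

## 3 A reformulation with $d(m)n$ variables

Bit strings that decode to points inside the polygon do no harm, as was also observed in [6].

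**Lemma 3.** *Let $Y\subseteq\{0,1\}^d$ and let $T:\mathbb R^d\to\mathbb C$ be affine, with $B_m\subseteq T(Y)\subseteq\operatorname{conv}(B_m)$. Then $X=Y^n$ and*
$$p_Q(x^1,\dots,x^n)=\operatorname{tr}Q+\sum_{i\ne j}Q_{ij}\,T(x^i)^*\,T(x^j)$$
*form a binary reformulation of size $dn$.*

*Proof.* The function $\operatorname{tr}Q+\sum_{i\ne j}Q_{ij}z_i^*z_j$ equals $z^*Qz$ on $B_m^n$ and is real-affine in each $z_i$. Its maximum over $\operatorname{conv}(B_m)^n$ is therefore attained on $B_m^n$. ∎

Below we always have $T(Y)\subseteq B_m\cup\{0\}$. If some $z_i$ is $0$ at a maximizer, then the objective is constant in $z_i$. So zeros can be replaced by roots of unity, one at a time, to recover a solution of (1).

### 3.1 Prime powers

Let $m$ be a power of the prime $p$ and put $h=m/p$, so that $\varphi=m-h$. Take bits $x_0,\dots,x_{\varphi-1}$. Define integers $x_\varphi,\dots,x_{m-1}$, which are affine functions of these bits, by
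$$x_j+x_{j+h}+\dots+x_{j+(p-1)h}=1\qquad(0\le j<h). \tag{2}$$
With indices taken modulo $m$, set
$$P(x)=\sum_{j\in\mathbb Z_m}(x_{j+1}-x_j)^2-2,\qquad T(x)=\frac{\sum_{j\in\mathbb Z_m}x_j\omega^j}{1+\omega+\dots+\omega^{h-1}}.$$

**Proposition 1.** *$P$ is nonnegative on $\{0,1\}^\varphi$, and $T$ maps its zero set there onto $B_m$.*

*Proof.* By (2), the cyclic integer sequence $(x_j)$ is not constant. Hence $P\ge0$, with equality exactly when the sequence equals $a+1$ on a cyclic interval and $a$ elsewhere, for some integer $a$.

In that case (2) gives $pa\le1\le p(a+1)$, so $a=0$. Summing (2) over $j$ shows that the interval has length $h$. Conversely, the indicator of any cyclic interval $\{k,\dots,k+h-1\}$ satisfies (2), and $T$ maps it to $\omega^k$. ∎

For $p=2$ this is the code of [1].

### 3.2 One additional bit for general $m$

**Case $m=12$.** The sums of the nonempty subsets of $\{1,\omega^8\}$ are $1$, $\omega^8$ and $-\omega^4$. Together with their negatives, they make up $B_6$. Take five bits $s,x_1,\dots,x_4$ and put $y_j=x_j-s$. Then $y$ is a $0/1$ vector or the negative of one. Set
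$$T=(y_1+\omega^8y_2)+\omega(y_3+\omega^8y_4),\qquad P=(y_1+y_2)(y_3+y_4).$$
We have $P\ge0$, and $T$ maps the zero set of $P$ onto $B_{12}\cup\{0\}$. Thus five bits suffice, where the zonotope uses six.

**General case.** We use a basis of $\mathbb Z[\omega]$ in which every root of unity is, up to sign, a $0/1$ vector. The basis is chosen so that a quadratic penalty can recognize these vectors.

For a prime $p\mid m$, let $e_1,\dots,e_{p-1}$ be the standard basis of $\mathbb R^{p-1}$, and put $e_0=e_p=0$. Define vectors $u_{p,a}$ and a linear map $L_p:\mathbb R^{p-1}\to\mathbb C$ by
$$u_{p,a}=e_a+e_{a+1}\quad(0\le a<p),\qquad L_p(e_b)=(-1)^{b-1}\sum_{j=0}^{b-1}\zeta_p^{\,j}.$$
The second formula is also valid for $b=0$ and $b=p$, so $L_p(u_{p,a})=(-1)^a\zeta_p^a$.

Let $h=m/\prod_{p\mid m}p$. Let $f_0,\dots,f_{h-1}$ be the standard basis of $\mathbb R^h$, and put $L_0(f_t)=\omega^t$. Identify $\mathbb R^\varphi$ with $\mathbb R^h\otimes\bigotimes_{p\mid m}\mathbb R^{p-1}$, and let $L:\mathbb R^\varphi\to\mathbb C$ be the tensor product of $L_0$ and the $L_p$. Let $\mathcal C\subseteq\{0,1\}^\varphi$ be the set of tensors $f_t\otimes\bigotimes_pu_{p,a_p}$. Then
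$$L\Bigl(f_t\otimes\bigotimes_pu_{p,a_p}\Bigr)=\pm\,\omega^t\prod_p\zeta_p^{a_p}. \tag{3}$$
The $\zeta_p$ generate the subgroup $\langle\omega^h\rangle$, so every element of $B_m$ has the form $\omega^t\prod_p\zeta_p^{a_p}$.

**Lemma 4.** *There is a homogeneous quadratic form $P$ that is nonnegative on $\{0,1\}^\varphi$ and vanishes there exactly on $\mathcal C\cup\{0\}$.*

*Proof.* For each prime $p\ge5$ dividing $m$, we define two forms on $\mathbb R^{p-1}$. The first is
$$q_p(u)=\sum_{b\ge a+2}u_au_b+\sum_{a=2}^{p-2}(u_a-u_{a-1})(u_a-u_{a+1}).$$
Each term is nonnegative on $0/1$ vectors. The first sum vanishes exactly when the support of $u$ lies in two consecutive positions. The second then excludes exactly $e_2,\dots,e_{p-2}$. So the $0/1$ zeros of $q_p$ are $0$ and the vectors $u_{p,a}$.

The second is a bilinear form $b_p$ with
$$b_p(u_{p,a},u_{p,a})=0,\qquad b_p(u_{p,a},u_{p,a'})>0\quad(a\ne a'). \tag{4}$$
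To construct it, note that the $u_{p,a}$ span $\mathbb R^{p-1}$, and that up to scaling their only linear relation is $\sum_a(-1)^au_{p,a}=0$. Hence any symmetric $p\times p$ matrix $H$ that annihilates $((-1)^a)_a$ is the Gram matrix of a bilinear form on these vectors.

Let $k_a$ be the number of elements of $\{0,\dots,p-1\}$ with the parity of $a$. As $p\ge5$, we have $k_a\ge2$. Put $H_{aa}=0$. For $a\neq a'$, put $H_{aa'}=1$ if the parities differ, and $H_{aa'}=(p-k_a)/(k_a-1)$ if they agree. This matrix annihilates $((-1)^a)_a$ and gives (4).

The *$p$-fibers* of a tensor $c\in\{0,1\}^\varphi$ are the vectors in $\mathbb R^{p-1}$ obtained by fixing all indices except the one belonging to $p$. Let $\ell_t(c)$ be the sum of the entries of $c$ with first index $t$. Define
$$P_1(c)=\sum_{p\ge5}\sum_uq_p(u),\qquad P_2(c)=\sum_{p\ge5}\sum_{u,u'}b_p(u,u')+\sum_{t<t'}\ell_t(c)\ell_{t'}(c),$$
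where $p\mid m$ and $u,u'$ range over the $p$-fibers of $c$.

We have $P_1\ge0$ on the cube. Where $P_1=0$, every term of $P_2$ is nonnegative. So for large $\lambda$, the form $P=\lambda P_1+P_2$ is nonnegative on the cube and vanishes exactly where $P_1=P_2=0$. In particular it vanishes on $\mathcal C\cup\{0\}$.

Conversely, let $c\neq0$ be a zero. Then $c$ is supported on a single first index $t$. For each $p\ge5$, its nonzero $p$-fibers all equal one vector $u_{p,a_p}$. Therefore
$$c=f_t\otimes c'\otimes\bigotimes_{p\ge5}u_{p,a_p},$$
where $c'$ is a nonzero $0/1$ vector in the factor belonging to the primes $2$ and $3$. That factor has dimension one or two. Its nonzero $0/1$ vectors are $(1)$, or $(1,0),(1,1),(0,1)$, and the latter are the three vectors $u_{3,a}$. Hence $c\in\mathcal C$. ∎

*Proof of Theorem 1.* For prime powers, combine Proposition 1 with Lemma 3.

Otherwise use bits $(s,x)\in\{0,1\}\times\{0,1\}^\varphi$. The equation $x-s\mathbf 1=(-1)^sc$ defines a bijection $(s,x)\leftrightarrow(s,c)$ of the cube. Since $P$ is homogeneous, $P(x-s\mathbf 1)=P(c)$. Let $Y$ be the zero set of this nonnegative quadratic, and put $T(s,x)=L(x-s\mathbf 1)$. By (3) and Lemma 4,
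$$T(Y)=B_m\cup(-B_m)\cup\{0\}.$$

If $m$ is even, then $-B_m=B_m$ and Lemma 3 applies. If $m$ is odd, exactly $m$ points of $Y$ are mapped to $-B_m$. We remove each of them with the linear inequality saying that the Hamming distance to it is at least one, and then apply Lemma 3. In all cases, the penalty for $X$ is the sum of the penalties of the $n$ blocks. ∎

## 4 Lower bounds

### 4.1 Affine decoding

We first treat the case where $z$ is an affine function of all the bits. This gives exact bounds, and shows where the additional bit comes from.

**Theorem 3.** *Let $T:\mathbb R^N\to\mathbb C^n$ be affine with $B_m^n\subseteq T(\{0,1\}^N)$. Then $N\ge\varphi n$. If $n=1$, or if $m$ is divisible by $2$ or $3$, then $N\ge d(m)n$.*

*Proof.* Write $T(x)=Ax+b$, and choose a binary preimage $x(z)$ of each $z\in B_m^n$. After applying a $\mathbb Q$-linear projection $\mathbb C\to\mathbb Q(\omega)$, we may assume that $A$ and $b$ have entries in $\mathbb Q(\omega)$. The group $\Lambda=A\mathbb Z^N$ contains all differences $z-z'$, and hence $(1-\omega)\mathbb Z[\omega]^n$. So $\Lambda$ is free of rank $\varphi n$, and $k=N-\varphi n\ge0$.

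Now suppose that $m$ is not a prime power. Then $\Lambda\supseteq\mathbb Z[\omega]^n$. For a prime $p$, the surjection $\mathbb Z^N/p\mathbb Z^N\to\Lambda/p\Lambda$ has fibers of size $p^k$.

Let $p\mid m$. For $S\subseteq\{1,\dots,n\}$, let $z^{S,a}$ equal $\zeta_p^a$ on $S$ and $1$ elsewhere. Put
$$y_S=\sum_{a=1}^{p-1}x(z^{S,a})\in\{0,\dots,p-1\}^N.$$
The vector $Ay_S+(p-1)b$ equals $-1$ on $S$ and $p-1$ elsewhere. So the vectors $Ay_S$ are distinct, and they are congruent modulo $p\Lambda$. The $y_S$ are therefore distinct modulo $p$ and lie in one fiber, which gives $2^n\le p^k$. Thus $k\ge1$, and $k\ge n$ if $m$ is even.

If $3\mid m$, use instead $y_z=x(\zeta_3z)-x(z)\in\{-1,0,1\}^N$ for $z\in B_3^n$. The vectors $Ay_z=(\zeta_3-1)z$ are distinct. They are congruent modulo $3\Lambda$ because $(\zeta_3-1)^2=-3\zeta_3$. As before, $3^n\le3^k$. ∎

### 4.2 Arbitrary reformulations

In general only the entries of $zz^*$ can be read from the bits, and they are quadratic functions of them. We therefore count polynomials of higher degree.

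**Theorem 4.** *Let $m\notin\{2,4\}$. Put $\delta=d(m)$ if $m$ is even, and $\delta=\varphi$ if $m$ is odd. Suppose a binary reformulation of size $N$ is valid for all real symmetric $Q$. Then, for every integer $r\ge1$ with $(\varphi+1)r\le n-3$,*
$$N\ge\delta\,(n-3-\varphi r)\Bigl(1-\frac{\ln(6r)}r\Bigr).$$

Put $\nu=n-3$ and $G=B_m^\nu$. For $z\in G$, write $z_i=e^{\mathrm i\theta_i}$. The first step extracts an encoding from the reformulation.

**Lemma 5.** *There is an injective map $\xi:G\to X$ such that each function $\cos(\theta_i-\theta_j)$ is a polynomial of degree at most two in $\xi(z)$.*

*Proof.* By linearity, $p_Q(x)=\operatorname{tr}(Q\Phi(x))$ for a real symmetric matrix $\Phi(x)$ whose entries have degree at most two. Also $w^*Qw=\operatorname{tr}(Q\operatorname{Re}(ww^*))$. So the polytopes $\operatorname{conv}\Phi(X)$ and $\operatorname{conv}\{\operatorname{Re}(ww^*):w\in B_m^n\}$ have the same support function, and they are equal.

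We claim that $\operatorname{Re}(ww^*)$ is a vertex when $w=(1,\omega,\omega^2,z)$ with $z\in G$. Suppose it is a convex combination in which $\operatorname{Re}(vv^*)$ has positive weight. All these matrices are positive semidefinite, so $\operatorname{Re}v$ and $\operatorname{Im}v$ lie in the range of $\operatorname{Re}(ww^*)$. Thus $v=aw+b\bar w$ for some $a,b\in\mathbb C$, and
$$1=|v_i|^2=|a|^2+|b|^2+2\operatorname{Re}(a\bar b\,w_i^2)\qquad\text{for all }i.$$
Since $m\notin\{2,4\}$, the points $1,\omega^2,\omega^4$ are distinct, and so they are not collinear. Hence $a\bar b=0$ and $\operatorname{Re}(vv^*)=\operatorname{Re}(ww^*)$. This proves the claim.

We can therefore choose $\xi(z)\in X$ with $\Phi(\xi(z))=\operatorname{Re}(ww^*)$. The entries of this matrix include $\cos(\theta_i-\theta_j)$. They also include $\operatorname{Re}z_i$ and $\operatorname{Re}(\bar\omega z_i)$, which determine $z$. ∎

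Let $F_K\subseteq\mathbb C^G$ be the span of the functions $\xi^I=\prod_{l\in I}\xi_l$ with $|I|\le K$. Then $F_KF_{K'}\subseteq F_{K+K'}$, and
$$\dim F_K\le\sum_{j\le K}\binom Nj. \tag{5}$$

Let $\mathcal A$ be the set of $\alpha\in\mathbb Z_m^\nu$ in which every unit occurs exactly $r$ times and all other entries are $0$. Put $\mu=\nu-\varphi r$, so that $\mu\ge r$.

**Proposition 2.** *There is a subspace $W\subseteq F_{\varphi r}\cap\operatorname{span}\{z^\alpha:\alpha\in\mathcal A\}$ that is spanned by rational vectors and satisfies*
$$\dim W\ge\Bigl(\frac{\mu^r}{2\,r!}\Bigr)^{\varphi}.$$

*Proof.* By Lemma 5 and (G1), we have $\cos t(\theta_i-\theta_j)\in F_2$ for every unit $t$. For $\alpha\in\mathcal A$ define
$$g_\alpha=\prod_{t}2\cos\psi_t,\qquad \psi_t=t\Bigl(\sum_{\alpha_i=t}\theta_i-\sum_{\alpha_j=-t}\theta_j\Bigr),$$
where $t$ runs over the $\varphi/2$ units with $0<t<m/2$. Let $W$ be the span of the $g_\alpha$.

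Each $\psi_t$ is a sum of $r$ angles of the form $t(\theta_i-\theta_j)$. Expanding $\cos\psi_t$ gives products of $r$ sines and cosines of these angles, with an even number of sines in each product. The sines can be removed in pairs using
$$\sin(a-b)\sin(c-d)=\cos(a-c)\cos(b-d)-\cos(a-d)\cos(b-c).$$
Hence $\cos\psi_t\in F_{2r}$ and $g_\alpha\in F_{\varphi r}$.

The exchanges of values $t\leftrightarrow-t$ generate a group of order $2^{\varphi/2}$ that acts freely on $\mathcal A$. The function $g_\alpha$ is the sum of $z^\beta$ over the orbit of $\alpha$. Distinct monomials are linearly independent on $G$, so
$$\dim W=2^{-\varphi/2}\,\frac{\nu!}{\mu!\,(r!)^\varphi}\ge\Bigl(\frac{\mu^r}{2\,r!}\Bigr)^\varphi.$$
Finally, $\sigma_tg_\alpha=g_{t\alpha}$, so (G2) applies. ∎

This accounts for $\varphi$ bits per variable. To find the last bit, we show that the integer functions in $W$ cannot distinguish $z_i$ from $-z_i$ modulo 2, whereas the bits can.

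**Proposition 3.** *If $m$ is even and has an odd prime factor $p$, then*
$$\dim F_{(\varphi+1)r}\ge\binom\nu r\dim W.$$

*Proof.* The lattice $E=W\cap\mathbb Z^G$ has rank $R=\dim W$. Since $\mathbb Z^G/E$ is torsion-free, a basis $g_1,\dots,g_R$ of $E$ remains linearly independent modulo 2.

The group $\{\pm1\}^\nu$ acts freely on $G$ by coordinatewise multiplication. We claim that every $g\in E$ is constant modulo 2 on each orbit. Fix $i$ and write $g=g'+g''$. Here $g'$ collects the monomials with $\alpha_i=0$, and $g''$ those in which $\alpha_i$ is a unit.

Units are nonzero modulo $p$, so $g'$ is the average of $g$ over the $p$ substitutions $z_i\mapsto\zeta_p^az_i$. Thus $pg'$ and $pg''$ are integer-valued. Units are also odd. So if $\tilde z$ is obtained from $z$ by negating $z_i$, then
$$p\,\bigl(g(z)-g(\tilde z)\bigr)=2\,p\,g''(z)\in2\mathbb Z.$$
As $p$ is odd, the claim follows.

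Let $\mathbb K$ be an infinite field of characteristic 2, and put $M=\binom\nu r$. Since $\xi$ is injective, each orbit $O$ satisfies $|\xi(O)|=2^\nu$. By Lemma 1, some $M$ polynomials over $\mathbb K$ of degree at most $r$ are linearly independent on $\xi(O)$. For each orbit, this is a nonempty Zariski-open condition on $M$-tuples of such polynomials. There are finitely many orbits, so a single tuple $h_1,\dots,h_M$ works for all of them.

The $RM$ functions $g_a\cdot(h_l\circ\xi):G\to\mathbb K$ are linearly independent. To see this, suppose that $\sum_l\eta_l\cdot(h_l\circ\xi)=0$, where each $\eta_l$ is a $\mathbb K$-linear combination of the $g_a$. On any orbit the $\eta_l$ are constants, so they vanish there by the choice of the $h_l$. Hence each $\eta_l$ is the zero function, and its coefficients are zero.

These $RM$ functions lie in the $\mathbb K$-span of the reductions of the integer vectors $g_a\xi^I$ with $|I|\le r$. Those vectors belong to $F_{(\varphi+1)r}$. Their rank over $\mathbb Q$ is at least their rank modulo 2, which is at least $RM$. ∎

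*Proof of Theorem 4.* If $\delta=\varphi$, use Proposition 2. If $\delta=\varphi+1$, use Propositions 2 and 3 together with $\binom\nu r\ge\mu^r/r!$. In both cases
$$\dim F_{\delta r}\ge\Bigl(\frac{\mu^r}{2\,r!}\Bigr)^\delta.$$
The theorem follows from (5) and Lemma 2 with $\gamma=2$, since $2e<6$. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1. For $m\notin\{2,4\}$, apply Theorem 4 with $r=\lfloor\sqrt\kappa\rfloor$, which is admissible once $\kappa\ge9$.

For $m\in\{2,4\}$, the $m^{n-1}$ distinct matrices $zz^*$ have the same Frobenius norm, so all of them are vertices of their convex hull. Comparing support functions as in Lemma 5 gives $2^N\ge m^{n-1}$, that is, $N\ge d(m)(n-1)$. For $m=2$ this uses only real $Q$. ∎

The exception for real $Q$ at $m=4$ is necessary. There, substituting $z=(x+\mathrm iy)/(1+\mathrm i)$ with $x,y\in\{\pm1\}^n$ turns the objective into $(x^TQx+y^TQy)/2$. So $n$ bits suffice.

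### 4.3 Max-$m$-Cut

The same method shows that the domain-wall encoding is asymptotically optimal for colouring interactions.

**Theorem 5.** *Fix $m\ge2$. In Definition 1, replace $z^*Qz$ by $\sum_{i<j}Q_{ij}\,[z_i\ne z_j]$, with arbitrary real weights $Q_{ij}$. Then every binary reformulation has size at least $(m-1-o(1))\,n$.*

*Proof.* The vectors $([z_i\neq z_j])_{i<j}$ have $0/1$ entries, so they are vertices of their convex hull. As in Lemma 5, we obtain $\xi:B_m^n\to X$ with $[z_i=z_j]\in F_2$.

Put $\delta=m-1$. Let $v(a)\in\mathbb R^\delta$, for $a\in B_m$, be the vertices of a regular simplex with $\langle v(a),v(b)\rangle=[a=b]-1/m$. For $|I|=\delta$, put $D_I=\det(v(z_i))_{i\in I}$. A product $D_ID_J$ is a determinant of inner products, so it lies in $F_{2\delta}$.

Let $r$ be even and let $S$ be a set of $\delta r$ indices. The products $D_{I_1}\cdots D_{I_r}$, over partitions of $S$, lie in $F_{\delta r}$. They span a copy of the Specht module of the $\delta\times r$ rectangle. By the hook length formula, its dimension is
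$$(\delta r)!\prod_{j=0}^{\delta-1}\frac{j!}{(r+j)!}\ge\frac{(\delta r)!}{(\gamma\,r!)^\delta},\qquad\gamma=(r+\delta)^\delta.$$

These functions have mean zero in each variable of $S$ and do not depend on the other variables. So the spaces for different $S$ are orthogonal, and
$$\dim F_{\delta r}\ge\Bigl(\frac{(n-\delta r)^r}{\gamma\,r!}\Bigr)^\delta.$$
Apply (5) and Lemma 2 with $r$ an even integer close to $\sqrt n$. ∎

## 5 Conclusions

For $m$ even or a prime power, we have shown that $N(n,m)/n\to d(m)$ as $n\to\infty$, and that a plain QUBO attains this limit. Galois conjugation forces $\varphi(m)$ bits per variable. For even $m$ other than powers of two, a congruence modulo 2 forces one more.

Two gaps remain. For odd $m$ with at least two distinct prime factors, we only place the asymptotic number of bits per variable between $\varphi(m)$ and $\varphi(m)+1$. Theorem 3 closes this gap for affine decoding when $3\mid m$, and the first case it leaves open is $m=35$. We also do not know the order of $N(n,m)$ in general when $n$ is much smaller than $\varphi(m)$.

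Our results concern the size of exact reformulations. We have not run numerical experiments, and whether the smaller programs are also solved faster remains to be tested.
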